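# The nonzero delta peaks of the random graph never percolate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum of a large random graph of average connectivity $\alpha$ has a delta peak at every eigenvalue of a finite tree. Bauer and Golinelli found that the clusters carrying the peak at zero energy percolate for $1.4215\cdots<\alpha<3.1549\cdots$, and that its height is singular at $\alpha=e$. We ask whether any other peak behaves in this way. On the Poisson tree which is the local limit of the graph, we prove that for every $\alpha$ and every nonzero energy the eigenprojection splits into finite blocks. The expected size of the block of the root is bounded by an absolute constant. We also prove that the height of each nonzero peak is infinitely differentiable in $\alpha$, and analytic except possibly at one point. The proof uses an electrical network on the projective line over a number field.

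---

Join each pair among $N$ vertices independently with probability $\alpha/N$, and take the adjacency matrix $H$ as a Hamiltonian. Seen from a typical vertex $o$, the graph converges to the Galton–Watson tree with Poisson($\alpha$) offspring, on which $H$ is almost surely essentially self-adjoint [1]. Let $P$ be the orthogonal projector on $\ker(H-\lambda)$ in this tree. The multiplicity of $\lambda$ in the finite graph, divided by $N$, converges in probability to $z(\lambda,\alpha)=\mathbb E\,P(o,o)$ (see Theorem 1 in [2]). This height is positive whenever $\lambda$ is an eigenvalue of a finite tree [3].

We call $D_v=\{v':P(v,v')\ne0\}$ the *block* of $v$. We shall see that two blocks are equal or disjoint. The peak at $\lambda$ *percolates* if $D_o$ is infinite with positive probability. For $\lambda=0$, the blocks are the sets of green vertices of the maximal bicolored trees of Bauer and Golinelli [4]. Their conducting phase $\alpha_d<\alpha<\alpha_r$ is the range in which this peak percolates.

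Much has been learnt since about zero energy. The formula of [4] for the height, whose second derivative jumps at $e$, was proved in [1]. Extended states at zero appear at $e$ [5], and the analogous percolation has been studied on diluted lattices [6].

For the other peaks, Golinelli observed strictly localized eigenvectors in simulations of uniform random trees [7]. The closest rigorous result is due to Salez ([2], Theorem 2 and Eq. (44)). Let $S=\{v:P(v,v)>0\}$, let $\partial S$ be its outer boundary, and let $S_o$ be the connected component of $o$ in $S$. Then almost surely every component of $S$ is a finite tree with a nowhere vanishing $\lambda$-eigenvector, and
$$z(\lambda,\alpha)=\mathbb E\big[\mathbf 1_{o\in S}/|S_o|\big]-\mathbb P(o\in\partial S).\tag{1}$$
This does not decide percolation. It holds at $\lambda=0$ too, and a block consists of components glued through $\partial S$.

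Do the other peaks have their own $\alpha_d$, $\alpha_r$ and $e$? We prove the following.

**(I)** *There is an absolute constant $M$ such that $\mathbb E|D_o|\le M$ for all $\alpha>0$ and all $\lambda\ne0$. Moreover, given $\alpha>0$, $\lambda\neq0$ and $\epsilon>0$, there is an $L$ with the following property. With probability tending to one, the finite graph contains disjoint sets of at most $L$ vertices such that the eigenvectors supported in a single set span a subspace of codimension at most $\epsilon N$ in $\ker(H-\lambda)$.*

**(II)** *For $\lambda\ne0$, the function $\alpha\mapsto z(\lambda,\alpha)$ is $C^\infty$ on $(0,\infty)$, and is analytic except possibly at one point.*

These statements concern the peaks only. For the continuous spectrum see [8].

---

We first describe the generating functions that we need. On a finite rooted tree $T$, compute from the leaves to the root
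$$g_v=\Big(\lambda-\sum_{v'\text{ child of }v}g_{v'}\Big)^{-1}.$$
Call $T$ *admissible* if no denominator vanishes, except possibly at the root. An admissible tree is *prime* if the denominator at the root vanishes. Otherwise the value of $g$ at the root is its *ratio*. The substitution $g_v=\psi(v)/\psi(\text{parent of }v)$ shows that $T$ is prime exactly when it has a nowhere vanishing $\lambda$-eigenvector $\psi$. So primality does not depend on the root.

If there is no prime tree, then $P=0$ by Salez's theorem. We assume that there is one. Then $\mathbb K=\mathbb Q(\lambda)$ is a number field all of whose embeddings are real.

Give $T$ the weight $x^{|T|}/\mathrm{Aut}(T)$. Let $R$, $F$ and $\nu(a)$ be the total weights of the admissible trees, of the prime trees, and of the trees of ratio $a\in\mathbb K^*$. Put $\nu(0)=0$ and $U=R-F=\sum_a\nu(a)$. An admissible tree is a root carrying a multiset of admissible non-prime trees. Hence, with convolution on the additive group of $\mathbb K$,
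$$\sigma:=x\sum_{j\ge0}\frac{\nu^{*j}}{j!},\qquad F=\sigma(\lambda),\qquad \nu(a)=\sigma(\lambda-1/a),\qquad R=xe^{R-F}.\tag{2}$$
In particular $x\le e^{F-1}$ whenever $R$ is finite. Finally, set
$$m=xF'(x),\qquad\theta=m/R,\qquad x_c=\sup\{x:R(x)<1\}.$$
Comparison with the series of all rooted trees gives $x_c>0$, and $R(x_c)\le1$ by monotone convergence.

Our central estimate is that, for an absolute constant $\kappa<1$,
$$\theta e^{F}\le\kappa\qquad\text{for all }\lambda\ne0\text{ and }0<x\le x_c.\tag{3}$$

---

We now show that (3) implies (I). Let $H_v$ be the adjacency operator of the subtree below $v$. For $\zeta=\lambda+i\eta$, let $G_v=(\zeta-H_v)^{-1}(v,v)$. The usual resolvent identities give
$$G_v^{-1}=\zeta-\sum_{v'\text{ child of }v}G_{v'},\qquad P(o,v)=\lim_{\eta\downarrow0}\ i\eta\prod_{v'\in[o,v]}G_{v'}.\tag{4}$$
Call $v$ a *pole* if $\lim i\eta G_v>0$, that is, if some $\lambda$-eigenvector of $H_v$ is nonzero at $v$. Call $v$ *brown* if one of its children is a pole. For brown $v$, $G_v/\eta$ has a finite nonzero limit, so $v$ is not a pole. Also $v\notin S$, because the imaginary part of $1/(\zeta-H)^{-1}(v,v)$ diverges.

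If $v$ is not brown, let $C_v$ consist of $v$ and the descendants reached from it without meeting a brown vertex. Suppose that $C_v$ is finite. By induction from its leaves, $C_v$ is admissible and $G_v^{-1}=\lambda-\sum g_{v'}+O(\eta)$, the sum being over the children of $v$ in $C_v$. So $v$ is a pole exactly when $C_v$ is prime.

If $o$ is a pole, then $C_o$ is almost surely finite. Indeed, suppose that $\psi=P\delta_o$ vanishes at $v$ but not at its parent. Then $\psi$ is nonzero at some child $v'$ of $v$ and restricts to an eigenvector of $H_{v'}$, so $v$ is brown. Thus $C_o=S_o$, and Salez's theorem applies.

Put $A=\alpha\,\mathbb P(o\text{ is a pole})$, $B=\alpha e^{-A}$ and $x=\alpha e^{-B}$. The non-brown children of $o$ form a Poisson process of total intensity $B$. Induction on the admissible tree $T$ gives
$$\alpha\,\mathbb P(o\text{ is not brown},\ C_o\cong T)=x^{|T|}/\mathrm{Aut}(T).$$
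Therefore $R(x)\le B\le\alpha$, and by (2)
$$A=F(x),\qquad \alpha=Be^{F(x)},\qquad Re^{-R}=xe^{-F(x)}=Be^{-B}.\tag{5}$$

Let $o$ be a pole and $v$ a brown child of a vertex of $C_o$. The product of the $G$'s from $o$ to $v$ has a finite nonzero limit. By (4), $D_o$ is therefore the union of $C_o$ and of the blocks, taken in their own subtrees, of the pole children of all such $v$.

This describes $D_o$ as a branching process of prime trees. A prime tree has mean size $m/A$, and each of its vertices has on average $\alpha A$ grandchildren which are poles. The mean offspring is $\alpha m$, so
$$\mathbb E|D_o|=\frac{m}{\alpha(1-\alpha m)}\qquad\text{if }\alpha m<1.\tag{6}$$
For $\lambda=0$ we have $m=F=x=A$, and we recover the threshold $\alpha A=1$ of [4].

Now let $\lambda\ne0$. Then $x\le x_c$. Otherwise $R$ would be analytic at $x_c$ with $R(x_c)=1$, and differentiating $\log R-R=\log x-F$ would give $m(x_c)=1$, contrary to (3). So $R\le1$. It follows that $BR\le1$: either $B=R$, or by (5) their logarithmic mean is $1$, and this exceeds their geometric mean. Hence
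$$\alpha m=BR\,\theta e^F\le\kappa,$$
and $\mathbb E|D_o|\le1/(1-\kappa)$.

It remains to pass to the finite graph. Every eigenvector $\psi$ vanishes at the brown vertices and at those of their children which are not poles. So $\psi\mathbf 1_{D_o}$ is again an eigenvector, and $P$ commutes with $\mathbf 1_{D_o}$. Thus $D_v\subset D_o$ for $v\in D_o$. By unimodularity [9] this holds with any vertex as root, so blocks are equal or disjoint. Let $Z(D)$ be the dimension of the space of eigenvectors supported in $D$. Mass transport gives $z=\mathbb E[Z(D_o)/|D_o|;\,o\in S]$.

Approximate $D_v$ by a set $D_v^r$ determined by the ball of radius $r$ around $v$, with $\mathbb P(D^r_o\neq D_o)\to0$. Call $v$ *good* if $v\in D^r_v$, $|D_v^r|\le L$, and $D^r_{v'}=D^r_v$ for all $v'\in D^r_v$. The sets attached to good vertices are equal or disjoint. By mass transport, the probability that $|D_o|\le L$ and that some $v\in D_o$ has $D_v^r\neq D_v$ is at most $L\,\mathbb P(D^r_o\ne D_o)$.

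In the finite graph, $N^{-1}\sum_{v\text{ good}}Z(D^r_v)/|D^r_v|$ is an average of a bounded local function. For $L$ large and then $r$ large, its limit in probability exceeds $z-\epsilon/2$. This proves (I), given (3).

---

To prove (3), we turn (2) into an electrical network. From now on $\lambda\ne0$. Take $x<x_c$, write a dot for $x\,d/dx$, and define summable functions on $\mathbb K$ by
$$f=\delta_0+\dot\nu,\qquad h(s)=\dot\sigma(\lambda-s).$$
By (2),
$$h(s)=(\sigma*f)(\lambda-s),\qquad f(0)=1,\qquad h(0)=m,\qquad f(s)=h(1/s)\quad(s\ne0).\tag{7}$$
Since $\sup h\le R\max(1,\sup h)$, we have $\theta\le1$. Evaluating the first relation at $s=0$ gives
$$\bar h:=\frac1U\sum_a\nu(a)h(a)=\frac{m-F}{R-F}.\tag{8}$$

For a character $\chi$ of the discrete group $\mathbb K$, put $y=\sum_a\nu(a)|1-\chi(a)|^2$. Then $|\hat h|^2=R^2e^{-y}|\hat f|^2$. On the other hand $\|f\|_2^2-\|h\|_2^2=1-m^2$ by (7). Parseval's formula yields
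$$1-\theta^2=\int(1-e^{-y})|\hat f|^2\,d\chi+(R^{-2}-1)\sum_{s\ne0}h(s)^2.\tag{9}$$

Let $\gamma_1=0.275$ and $\gamma_2=0.725$. The function $1-e^{-t}-\gamma_1t-\gamma_2te^{-t}$ vanishes with its derivative at $0$, is convex and then concave, and is positive at $t=3.08$. So it is nonnegative on $[0,3.08]$. Choose $0<w\le\min(U,0.77)$. Then $t=wy/U$ satisfies $t\le\min(y,3.08)$, whence $1-e^{-y}\ge\gamma_1t+\gamma_2te^{-y}$.

Write $\mathcal E_a(f)=\sum_s(f(s+a)-f(s))^2$. If $(a,a')$ is any random pair whose two marginals are $\nu/U$, then (9) gives
$$1-\theta^2\ge w\,\mathbb E\big[\gamma_1\mathcal E_a(f)+\gamma_2\mathcal E_{a'}(h)\big]+(R^{-2}-1)\bar h^2.\tag{10}$$

Fix $a,a'$ and put $\mu=aa'$. Since $\mathcal E_a=\mathcal E_{-a}$, the sign of $\mu$ is at our disposal. On $\mathbb K\cup\{\infty\}$, join $t$ to $t+1$ by a conductance $\gamma_1$, and $1/t$ to $1/(t+\mu)$ by a conductance $\gamma_2$, for each $t\in\mathbb K$. The bracket in (10) is the energy of the potential $\varphi(t)=f(at)$, extended by $\varphi(\infty)=m$. Note that $\varphi(0)=1$ and $\varphi(1/\mu)=h(a')$.

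As $\varphi$ is square summable, an infinite subnetwork with effective conductance $\rho$ from a vertex $t$ to the ground carries energy at least $\rho\varphi(t)^2$ [10]. We shall find three edge-disjoint subnetworks avoiding the two edges from $\infty$ to $\pm1/\mu$. One has conductance $p$ from $0$, and the others have conductance $\rho$ from $1/\mu$ and from $-1/\mu$. Write $s\circ t=st/(s+t)$ for conductances in series. Adding the two omitted edges, we see that the bracket is at least
$$p+qm^2+0.22\,h(a')^2,\qquad q=\gamma_2\circ\rho+\gamma_2\circ(\rho-0.22).$$
The subnetworks come from ping-pong at a well chosen place of $\mathbb K$, an idea of Tits [11]. There are four cases.

**(a) Some conjugate of $\mu$ exceeds $1$.** Embed $\mathbb K$ in $\mathbb R$ so that $\mu>1$. Give $t>0$ the two children $t+1>1$ and $t/(1+\mu t)<1/\mu$. Each point has at most one parent, while $1$ and $1/\mu$ have none. So these two points generate disjoint binary trees. The conductance $\gamma>0$ of such a tree solves $\gamma=\gamma_1\circ\gamma+\gamma_2\circ\gamma$, so $\gamma=\sqrt{\gamma_1\gamma_2}$. Using also the mirror image $t\mapsto-t$, we get $p=2(\gamma_1\circ\gamma)$ and $\rho=\gamma$.

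**(b) $\mu=1$.** The same construction gives a single tree rooted at $1$, the Calkin–Wilf tree [12]. Assign to $0$ the edge to $1$ and the branch through $2$. Assign to $1$ the branch through $1/2$. With the mirror image, $p=2(\gamma_1\circ\gamma_1\circ\gamma)$ and $\rho=\gamma_2\circ\gamma$.

**(c) $\mu=1/2$.** Use the Calkin–Wilf tree again, realizing each step $1/t\to1/t+1$ by two consecutive edges. An edge serves in at most two steps, so the steps can be given conductance $\gamma_2/4$. The subtrees then have conductance $\gamma/2$. Assign to $2=1/\mu$ its own subtree, and to $0$ the edge to $1$ and the branch through $1/2$. With the mirror image, $p=2(\gamma_1\circ\frac{\gamma_2}4\circ\frac\gamma2)$ and $\rho=\gamma/2$.

**(d) $2\mu$ is not an algebraic integer.** Some ultrametric absolute value has $|2\mu|>1$. The sets $I_1=\{|t|\le1/|\mu|\}$ and $I_2=\{|t|\ge1\}\cup\{\infty\}$ are disjoint. Give $t\in I_1$ the children $t\pm1\in I_2$, and give $t\in I_2$ the children $1/(1/t\pm\mu)\in I_1$. Since $|2\mu|>1$, no two points share a child. The points $0$ and $\infty$ have no parent. So $0$ and $\pm1/\mu$ generate disjoint binary trees whose conductances alternate by level, and $1/p=1/\rho=\frac2{3\gamma_1}+\frac1{3\gamma_2}$.

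Rounded down, the constants are:

| | (a) | (b) | (c) | (d) |
|---|---|---|---|---|
| $p$ | 0.340 | 0.210 | 0.146 | 0.346 |
| $\rho$ | 0.446 | 0.276 | 0.223 | 0.346 |
| $q$ | 0.448 | 0.252 | 0.173 | 0.342 |

These cases cover every $\mu$ whose conjugates are all positive, in particular every square. Indeed, if (a), (b) and (d) fail, then $2\mu-1$ is an algebraic integer with all conjugates in $(-1,1)$, so it is zero. By (8), (10) and Jensen's inequality,
$$1-\theta^2\ge w\,\mathbb E[p+qm^2]+(0.22\,w+R^{-2}-1)\,\bar h^2.\tag{11}$$
For the choices of $w$ and $(a,a')$ made below, both sides are continuous in $x$. So we may also use (11) at $x=x_c$.

---

We can now prove (3) for $\lambda^2\ne1$. If $\lambda^2\ne2$, every prime tree has at least four vertices. The rooted trees on four vertices have total weight $\frac83x^4$. Hence $F\le m/4\le R/4$ and $F\le\frac8{15}x^4+m/5$.

If $\lambda^2=2$, the admissible non-prime trees with $1$, $2$ and $4$ vertices have ratios $\lambda/2$, $\lambda$ and $-\lambda$, and there are none with $3$ vertices. A prime tree with at most eight vertices, rooted at a centroid, has only such branches, and their ratios sum to $\lambda$. It must be the path on three vertices, whose rooted versions weigh $\frac32x^3$. Hence $F\le x^3+m/9$. Also $F\le R/3$, so $x^3=R^3e^{-3U}\le R^3e^{-2R}\le Re^{-2}$. Again $F\le R/4$.

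Suppose that $\theta\ge0.825$, so that $1-\theta^2<0.32$. By (8), $\bar h^2\ge0.587$, and (11) forces $R>1/2$. Take $a'=a$ and $w=3R/4$.

One of the trees with one or two vertices has a ratio whose square is neither $1$ nor $1/2$. So (a) or (d) applies with probability at least $x^2/R\ge Re^{-2R}>0.135$. As $m^2\ge0.68R^2$, the right side of (11) is at least
$$\tfrac34R^3\big[0.146+0.173\cdot0.68+0.135(0.194+0.169\cdot0.68)+0.22\cdot0.587\big]+0.587(R^{-2}-1).$$
This is at least $0.325R^3+1.17(1-R)\ge0.325$, a contradiction.

Thus $m\le\theta<0.825$. Insert $x\le e^{F-1}$ twice in our bounds on $F$, starting from $F\le1/4$. We get first $F<0.2$ and then $F<0.187$. So $\theta e^F<0.995$.

---

The energies $\pm1$ need a finer argument. By symmetry take $\lambda=1$, so that $\mathbb K=\mathbb Q$. Prime trees have at least two vertices, so $2F\le m\le R$.

Write $b=\nu(1)\ge x$ and $d=\nu(-1)$. Let $\nu_1$ be the restriction of $\nu$ to the other ratios. Let $n$ be its total mass, $k$ its mass on $\mathbb Z$, and $\ell$ its mass on $\frac12+\mathbb Z$. A tree whose ratio is an integer other than $\pm1$ has a branch of non-integer ratio. Hence $k\le R(1-e^{k-n})\le n-k$, that is, $k\le n/2$.

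Suppose that $F\ge0.23$. Then $x=Re^{F-R}>0.36$. Since $R-Re^{F-R}$ increases with $R\in[F,1]$,
$$n+d+(b-x)=R-F-x\le1-F-e^{F-1}\le0.3034-1.46(F-0.2325).\tag{12}$$

Ratios other than $\pm1$ improve (11). We claim that $F$ can be large only if they are abundant:
$$F<0.2325+0.083\,n+0.133\,k\qquad(0<x\le x_c).\tag{13}$$
Note that (13), even with equality allowed, gives $F\le0.27$ by (12).

If (13) fails, then by continuity it is an equality at some $x$. At this point $x\le0.482$. By (12) and the concavity of $F-e^{2F-2}$ on $[0.2325,0.27]$,
$$d+(b-x)\le0.3034-1.121\,n,\qquad F-x^2\ge0.017+0.0456\,n+0.073\,k.\tag{14}$$
In particular $n<0.271$ and $d<b$.

A root carrying one branch of ratio in $\frac12+\mathbb Z$ and any number of leaves has ratio $2/j$ with $j$ odd. So $n-\ell\ge xe^x\ell$, and $\ell\le2n/3$. Pairing opposite cosets of $\mathbb Z$ gives
$$\nu_1^{*2}(\mathbb Z)\le k^2+\ell^2+\tfrac12(n-k-\ell)^2\le\tfrac59n^2.$$
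By convexity, it suffices to check the last bound at the corners of the allowed region for $(k,\ell)$.

Let $\omega$ be the restriction of $\sum_{j\ge1}\nu_1^{*j}/j!$ to $\mathbb Z$. It consists of a mass $k$ on $\{|t|\ge2\}$ and a further mass of at most
$$\delta=\tfrac5{18}n^2+\tfrac15n^3\le n^2/3.$$
For $j\ge0$ let $\pi_j=x\sum_i b^{i+j}d^i/((i+j)!\,i!)$, and define $\pi_{-j}$ by exchanging $b$ and $d$. By (2), $\sigma=\pi+\pi*\omega$ on $\mathbb Z$, and $\sigma$ takes the values $b,F,d$ at $0,1,2$. Termwise comparison gives $\pi_0\le x+d\pi_1$ and $\pi_1\le xb+d\pi_2$. Hence
$$\begin{aligned}b-x&\le d\pi_1+(\pi*\omega)(0),\\ F-x^2&\le x(b-x)+d\pi_2+(\pi*\omega)(1),\\ d&=\pi_2+(\pi*\omega)(2).\end{aligned}\tag{15}$$
We also have $\pi_0\le b$ and $\pi_1\le F$. For $j\ge0$, $\pi_{j+1}\le b\pi_j/(j+1)$ and $\pi_{-j-1}\le d\pi_{-j}/(j+1)$. Therefore
$$b-x\le Fd+b(Fk/2+\delta),\qquad d\le b(F/2+k+\delta).\tag{16}$$
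The first bound is at most $0.27(d+n)$, so $b-x\le0.065$ by (14).

Suppose first that $n\ge1/6$. Then $b\le0.547$ and $d\le0.1166$. So $\pi_{-2},\dots,\pi_3$ are at most $0.004$, $0.06$, $0.514$, $0.27$, $0.074$, $0.014$. In the second line of (15), write $x\le0.161+0.321$ and apply the first line to $0.321(b-x)$. The coefficient $\pi_{1-t}+0.321\pi_{-t}$ of $\omega(t)$ is at most $0.062$ for $|t|\ge2$, and at most $0.54$ for all $t$. Thus
$$F-x^2\le0.161(d+b-x)+0.062\,k+0.18\,n^2.$$
With (14) this gives $0.226\,n-0.18\,n^2\le0.0319$, which is false on $[1/6,0.271]$.

Suppose next that $n\le1/6$. Then $F\le0.258$, $x\le0.476$ and $b\le0.541$. From (16) we get $d\le0.12$ and then $b\le0.518$. By their series, $\pi_{-2},\dots,\pi_3$ are at most $0.0035$, $0.059$, $0.5061$, $0.2544$, $0.0652$, $0.012$.

Substitute the first line of (15) in the second. The coefficient of $d$ is then at most $0.187$, and we eliminate $d$ by the third line. The resulting coefficient $\pi_{1-t}+0.476\pi_{-t}+0.187\pi_{2-t}$ of $\omega(t)$ is at most $0.156$ for $|t|\ge2$, and at most $0.582$ for all $t$. Since now $\delta\le0.312\,n^2$,
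$$F-x^2\le0.0122+0.156\,k+0.182\,n^2.$$
With (14) and $k\le n/2$ this gives $0.0048+0.0041\,n\le0.182\,n^2$, which is false on $[0,1/6]$. This proves (13), and also $F\le0.27$.

Now suppose that $\theta\ge e^{-F}$ at some $x\le x_c$. Put $F_+=\max(F,0.23)$ and $\vartheta=e^{-F_+}\le\theta$. By (8), $\bar h\ge\theta/(2-\theta)>0.617$, so (11) forces $R>0.69$. If $R\ge0.92$, then (8) gives $\bar h>0.66$. Treating $R\le0.92$ and $R\ge0.92$ separately, we find
$$(R^{-2}-1)\bar h^2\ge0.86(1-R).$$

Take $w=R-F_+$. If $F<0.23$, take $a'=a$. Case (c) does not occur, since $1/2$ is not a rational square.

If $F\ge0.23$, then $w=U$ and $k<b$. In this case pair the integers other than $\pm1$ with the ratio $1$, in both orders, and pair all the remaining mass with itself. A mass $2k$ falls in case (a), a mass $n-k$ in case (d), and the rest in case (b).

In both situations (11) gives
$$1-\vartheta^2\ge(R-F_+)(0.21+0.252R^2\vartheta^2)+0.22\frac{(R\vartheta-F_+)^2}{R-F_+}+\beta+0.86(1-R),\tag{17}$$
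where $\beta=0$ if $F<0.23$, and otherwise
$$\beta=(n-k)(0.136+0.09R^2\vartheta^2)+k(0.26+0.392R^2\vartheta^2).$$
With the other quantities frozen, the first three terms on the right of (17) have derivatives in $R\le1$ at most $0.615$, $0.139$ and $0.094$. These sum to less than $0.86$, so (17) remains true with $R$ replaced by $1$. It then reads $\Gamma(F_+)+\beta\le0$, where
$$\Gamma(s)=(1-s)(0.21+0.252e^{-2s})+0.22\frac{(e^{-s}-s)^2}{1-s}-1+e^{-2s}.$$

The function $\Gamma$ is convex on $[0.23,0.27]$, with $\Gamma(\frac14)=-0.03931\cdots$ and $\Gamma'(\frac14)=-2.2476\cdots$. So $\Gamma(s)\ge2.25(0.2325-s)$ on this interval. This excludes $F<0.23$. For $F\ge0.23$ we have $\beta\ge0.188\,n+0.3\,k$, which contradicts (13).

Hence $\theta e^F<1$ on $(0,x_c]$. This function is continuous and tends to $0$ with $x$, so its supremum is less than $1$. This completes the proof of (3), and of (I).

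---

We turn to (II). The root lies in $\partial S$ exactly when at least two of its children are poles, because the values at the children of an eigenvector vanishing at $o$ sum to zero. So Salez's formula (1) becomes
$$z(\lambda,\alpha)=-1+\frac1\alpha\Big(\int_0^xF(s)\frac{ds}s+B+AB\Big).\tag{18}$$

The function $F$ is analytic below $x_c$. We first show that it is $C^\infty$ on $[0,x_c]$. Define $\mathcal C\phi(s)=(\sigma*\phi)(\lambda-s)$, $J\phi(s)=\phi(1/s)\mathbf 1_{s\ne0}$ and $K=J\mathcal C$. These operators are contractions of $\ell^1(\mathbb K)$ and of $\ell^2(\mathbb K)$. We claim that the norm of $K^2$ on $\ell^2$ is bounded away from $1$ for $x\in[x_c/2,x_c)$.

Let $\mathcal E=\mathcal E_{1/\lambda}$. Since $\nu(1/\lambda)\ge x$ and $y\le4$, Parseval's formula gives
$$\|\phi\|_2^2-\|\mathcal C\phi\|_2^2\ge\tfrac x5\mathcal E(\phi)\ge\tfrac x5\mathcal E(\mathcal C\phi).$$
If the claim failed, there would be a sequence of functions $\psi=\mathcal C\phi$ with $\|\psi\|_2\to1$, $\mathcal E(\psi)\to0$ and $\mathcal E(J\psi)\to0$. The interval $[-1,1]$ has arbitrarily many disjoint translates by multiples of $1/\lambda$. So the norms of both $\psi$ and $J\psi$ on $[-1,1]$ would tend to zero. This is impossible, because $J$ maps the complement of $[-1,1]$ into $[-1,1]$.

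By interpolation, $(1-K)^{-1}$ is bounded on each $\ell^r$ with $1<r\le2$, uniformly in $x\in[x_c/2,x_c)$. Applying $(x\,d/dx)^j$ to (2) gives
$$\sigma^{(j)}=\sigma*(\nu^{(j)}+Q_j),\qquad(1-K)\nu^{(j)}=KQ_j,$$
where $Q_j$ is a convolution polynomial in the lower derivatives of $\nu$. By Young's inequality and induction, every $\nu^{(j)}$ stays bounded in every $\ell^r$ with $r>1$ as $x\uparrow x_c$. So every derivative of $F=\sigma(\lambda)$ stays bounded, as required.

By (3) we have $m<1$, so $x\mapsto xe^{-F(x)}$ is a diffeomorphism of $[0,x_c]$ onto an interval $[0,y_c]$. On the set where $Be^{-B}\le y_c$, equation (5) therefore defines $x$ and $\alpha$ as smooth functions of $B$. Since $Bm\le\theta<1$,
$$\frac{d\log\alpha}{d\log B}=\frac{1-Bm}{1-m}>0.$$
If $y_c$ were less than $1/e$, this set would be $(0,B_1]\cup[B_2,\infty)$ with $B_1<B_2$. The values of $\alpha$ between $B_1e^{F(x_c)}$ and $B_2e^{F(x_c)}$ would then be missed. But we have seen that every $\alpha$ gives a solution of (5) with $x\le x_c$.

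So $y_c=1/e$, and $B\mapsto\alpha$ is a diffeomorphism of $(0,\infty)$. It is analytic wherever $x<x_c$, that is, for $B\neq1$. By (18), $z$ is $C^\infty$, and is analytic except possibly at $\alpha=e^{F(x_c)}$. This proves (II).

---

We have shown that zero is the only energy at which a delta peak of the random graph percolates, and the only one at which the height fails to be $C^\infty$. The branching number $\alpha A$ of [4] has the analog $\alpha xF'(x)$ at every energy, and for $\lambda\ne0$ it stays uniformly below $1$.

Two questions remain open. One is whether the height is analytic at the point $e^{F(x_c)}\in(1,1.31)$, which plays the role of $e$. The other is what becomes of the $o(N)$ eigenvectors of the finite graph that the local limit does not see.

---

[1] C. Bordenave, M. Lelarge and J. Salez, *The rank of diluted random graphs*, Ann. Probab. **39**, 1097 (2011).

[2] J. Salez, *Spectral atoms of unimodular random trees*, J. Eur. Math. Soc. **22**, 345 (2020). Numbering as in arXiv:1609.09374. The term "prime" is taken from this paper.

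[3] M. Bauer and O. Golinelli, *Random incidence matrices: moments of the spectral density*, J. Stat. Phys. **103**, 301 (2001).

[4] M. Bauer and O. Golinelli, *Exactly solvable model with two conductor-insulator transitions driven by impurities*, Phys. Rev. Lett. **86**, 2621 (2001).

[5] S. Coste and J. Salez, *Emergence of extended states at zero in the spectrum of sparse random graphs*, Ann. Probab. **49**, 2012 (2021).

[6] R. Bhola, S. Biswas, M. M. Islam and K. Damle, Phys. Rev. X **12**, 021058 (2022).

[7] O. Golinelli, *Statistics of delta peaks in the spectral density of large random trees*, cond-mat/0301437.

[8] C. Bordenave, A. Sen and B. Virág, *Mean quantum percolation*, J. Eur. Math. Soc. **19**, 3679 (2017). See also *Sharp threshold for the emergence of absolutely continuous spectrum in Galton-Watson trees*, arXiv:2612.26946.

[9] D. Aldous and R. Lyons, *Processes on unimodular random networks*, Electron. J. Probab. **12**, 1454 (2007).

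[10] R. Lyons and Y. Peres, *Probability on Trees and Networks* (Cambridge University Press, 2016), Chap. 2.

[11] J. Tits, *Free subgroups in linear groups*, J. Algebra **20**, 250 (1972).

[12] N. Calkin and H. S. Wilf, *Recounting the rationals*, Amer. Math. Monthly **107**, 360 (2000).
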